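# Critical Hölder exponents for descent on generalized gap and D-gap functions of variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all exponents $\alpha$ such that, for every strongly monotone and locally $\alpha$-Hölder map on $\mathbb R^n$ ($n\ge2$), a gap function of the variational inequality decreases along some ray from each nonsolution. For generalized regularized gap functions on feasible sets of dimension at least two, the condition is $\alpha>1/3$. For generalized D-gap functions, it is $\alpha>1/3$ in the unconstrained case and $\alpha\ge1/2$ for every other feasible set with more than one point. We apply this to derivative-free descent methods. For $1/3<\alpha<1$, the dimension-free worst-case iteration count of Armijo descent on the regularized gap function has order $\epsilon^{-2(1-\alpha)/\min\{\alpha,3\alpha-1\}}$, up to a logarithmic factor when $\alpha=1/2$.

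**Key words.** variational inequality problem, generalized D-gap function, Hölder continuity, derivative-free descent.

**AMS subject classifications.** 90C33, 65K15, 47H05

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem $VI(F,P)$ asks for a point $x\in P$ with
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in P.\tag{1.1}$$
We refer to [7] for background. In many models $F$ is Hölder continuous but not locally Lipschitz. Free boundary problems with a reaction term $u^\alpha$ are one source [1]. Here is another.

**Example 1.1** Let $0<\alpha<1$ and write $[s]^\alpha=\operatorname{sgn}(s)|s|^\alpha$. Given $q\in\mathbb R^n$ and weights $k_{ij}=k_{ji}\ge0$, let $P=\mathbb R^n_+$ and
$$F_i(x)=x_i+q_i+\sum_jk_{ij}[x_i-x_j]^\alpha .$$
This is an implicit time step of an obstacle problem for the $(1+\alpha)$-Laplacian on a graph. The value $\alpha=1/2$ corresponds to the square-root law for flow in a pipe network. The map $F$ is strongly monotone and locally $\alpha$-Hölder.

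A standard approach to (1.1) is to minimize the regularized gap function [9, 21] or the D-gap function [18, 23] by line searches along directions that involve no derivatives of $F$. The theory was first developed for smooth $F$ and then extended to locally Lipschitz $F$ [15, 16, 17, 22]. Li and Ng [11] treated generalized D-gap functions for nonmonotone locally Lipschitz maps. Li, Meng and Yang [12] recently proved linear convergence under a restricted form of strong monotonicity, again for locally Lipschitz maps. For complementarity problems, some non-Lipschitz maps are covered by hypotheses on approximate Jacobians or $H$-differentials [8, 20].

The paper [11] opens with the non-Lipschitz model of [1], and its subanalytic error bound needs no Lipschitz assumption. Its descent method does need one. This suggests a question which, to our knowledge, has not been studied: *how much continuity does descent on a gap function require?* Methods that do not enforce the decrease of a gap function are available for all continuous monotone maps [19] and for various Hölder classes [4, 5]. One might therefore expect every exponent to work. On the other hand, the usual second-order estimate of a gap function gives descent only for exponents above $1/2$.

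In Section 4 we answer the question for maps that are strongly monotone on $\mathbb R^n$, $n\ge2$, including the endpoint cases. The regularized gap function has critical exponent $1/3$ whenever $\dim P\ge2$. The D-gap function has critical exponent $1/3$ if $P=\mathbb R^n$, and $1/2$ for every other $P$ that is not a singleton. Thus the unconstrained reformulation of a constrained problem demands strictly more regularity. Between $1/3$ and $1/2$, the usual search direction for the regularized gap function need not be a descent direction in the classical sense. Backtracking nevertheless terminates, because monotonicity prevents it from failing at all consecutive step sizes.

In Section 5 we prove convergence of two derivative-free methods in their optimal ranges of exponents. One of them also applies to the nonmonotone problems of [11]. For the other, we determine the exact exponent in the worst-case iteration count.

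## 2 Preliminaries

We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$, componentwise for vectors.

**Definition 2.1** Let $0<\alpha\le1$. The map $F$ is said to be

(i) *locally $\alpha$-Hölder* if its modulus of continuity $\omega$ on each bounded set satisfies $\omega(s)=O(s^\alpha)$ as $s\downarrow0$, and *little $\alpha$-Hölder* if $\omega(s)=o(s^\alpha)$;

(ii) of class $\mathcal H(\alpha,L)$ if $\|F(x)-F(y)\|\le L\max\{\|x-y\|^\alpha,\|x-y\|\}$ for all $x,y$;

(iii) *strongly monotone* with modulus $\mu>0$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$, and *monotone* if this holds with $\mu=0$;

(iv) *coercive* if $\langle F(x),x-y\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$, for each $y$.

A strongly monotone map is coercive. We use the following known results.

**(K1)** (see [7]) $VI(F,P)$ has a solution if $P$ is compact. It has exactly one solution if $F$ is strongly monotone.

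**(K2)** ([2, Theorem 4.11], with modulus $s^\alpha$) Let $0<\alpha<1$ and $E\subseteq\mathbb R^n$. Suppose that $\psi:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy, for some $A>0$,
$$\|G(x)-G(y)\|^{1+1/\alpha}\le A\,[\psi(x)-\psi(y)-\langle G(y),x-y\rangle]\quad\text{for all }x,y\in E.$$
Then there is a convex $C^1$ function $\tilde\psi$ on $\mathbb R^n$ such that $\nabla\tilde\psi=G$ on $E$ and $\nabla\tilde\psi$ is globally $\alpha$-Hölder, with a constant depending only on $\alpha$ and $A$.

When a point $x$ and a direction $d$ have been fixed, we put
$$g(t)=\langle F(x+td)-F(x),d\rangle,\qquad h(t)=\|F(x+td)-F(x)\|\qquad(t>0).$$
If $F$ is monotone, then $g\ge0$. The next lemma expresses the fact that a monotone map is nearly affine on a segment along which $g$ is small. The first step of its proof is the two-point transportation formula of [3].

**Lemma 2.1** *Let $F$ be monotone, $\rho\in(0,1)$ and $t,\eta>0$. Let $\omega$ be a modulus of continuity of $F$ on the closed ball with center $x+\rho td$ and radius $\eta$. Then*
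$$h(\rho t)\le\rho\,h(t)+\omega(\eta)+\frac{t\,g(t)}{\eta}.\tag{2.1}$$

**Proof.** Put $x'=x+td$, $x''=x+\rho td$ and $\bar F=(1-\rho)F(x)+\rho F(x')$. For $y=x''+\zeta$, monotonicity gives
$$
\begin{aligned}
0&\le(1-\rho)\langle F(y)-F(x),y-x\rangle+\rho\langle F(y)-F(x'),y-x'\rangle\\
&=\rho(1-\rho)\,t\,g(t)+\langle F(y)-\bar F,\zeta\rangle .
\end{aligned}
$$
Take $\zeta$ of norm $\eta$ in the direction opposite to $F(x'')-\bar F$. Since $\|F(y)-F(x'')\|\le\omega(\eta)$, we get $\|F(x'')-\bar F\|\le\omega(\eta)+tg(t)/\eta$. Finally, $\|\bar F-F(x)\|=\rho h(t)$. $\square$

**Remark 2.1** We shall twice use a truncated rotation of $\mathbb R^2$. Let $J(x_1,x_2)=(-x_2,x_1)$, $T(0)=0$, and
$$T(x)=\min\{1,(3-s)_+\}\,Jx+3\min\{(s-1)_+,2\}\,\frac xs,\qquad s=\|x\|>0.$$
Then $T$ is bounded and Lipschitz, and $T=J$ on the unit ball.

The map $T$ is also monotone. The second term is the gradient of a convex function, and for $2<s<3$ its Jacobian has eigenvalues $3$ and $3(s-1)/s\ge3/2$. The symmetric part of the Jacobian of the first term has eigenvalues $\pm s/2$ on this annulus and vanishes almost everywhere else.

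Since $\|T(x)-T(y)\|\le C\min\{1,\|x-y\|\}$, the maps $x\mapsto r^\alpha T(x/r)$ are $\alpha$-Hölder uniformly in $r>0$.

## 3 Generalized D-gap functions

In [11, 23], gap functions are built from a $C^1$ function $\varphi(x,y)\ge0$ that vanishes exactly when $x=y$. It is assumed to be uniformly strongly convex in $y$, to have a uniformly Lipschitz gradient in $y$, and to satisfy $\nabla_x\varphi=-\nabla_y\varphi$. The last condition makes $\varphi$ invariant under a common translation of $x$ and $y$. Hence $\varphi(x,y)=\nu(x-y)$, where $\nu(0)=0$, $\nabla\nu(0)=0$, $\nabla\nu$ is $\kappa$-Lipschitz, and
$$\beta\|\zeta\|^2\le\nu(e+\zeta)-\nu(e)-\langle\nabla\nu(e),\zeta\rangle\le\tfrac\kappa2\|\zeta\|^2\quad\text{for all }e,\zeta\tag{3.1}$$
for some $\beta,\kappa>0$. We fix such a function $\nu$, and call $\nu=\frac12\|\cdot\|^2$ the *standard* choice.

For $c>0$ and $0<a<b$, the generalized regularized gap function and the generalized D-gap function are
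$$\theta_c(x)=\max_{y\in P}\{\langle F(x),x-y\rangle-c\,\nu(x-y)\},\qquad\theta_{ab}=\theta_a-\theta_b .$$
Let $y_c(x)$ be the unique maximizer. We put
$$u_c=y_c(x)-x,\qquad v_c=F(x)-c\nabla\nu(-u_c),\qquad z=y_a(x)-y_b(x),$$
and display the argument $x$ only when needed. The point $y_c(x)\in P$ is characterized by
$$\langle v_c,y-y_c(x)\rangle\ge0\quad\text{for all }y\in P.\tag{3.2}$$
The following facts are from [21, 23] and [11, Proposition 3.1 and Lemma 4.1].

**Proposition 3.1**

(i) *The maps $y_c$, $\theta_c$ and $\theta_{ab}$ are continuous, and $x$ solves $VI(F,P)$ if and only if $u_c(x)=0$.*

(ii) *The function $\theta_c$ on $P$ and the function $\theta_{ab}$ on $\mathbb R^n$ are nonnegative and vanish exactly at the solutions.*

(iii) *$\theta_{ab}(x)\ge(b-a)\,\nu(x-y_b(x))$ for all $x$.*

(iv) *If $F$ is coercive, then $\theta_{ab}$ has bounded sublevel sets.*

In place of subdifferential formulas, we use estimates that hold for every continuous $F$.

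**Lemma 3.1** *Let $x,\xi\in\mathbb R^n$ and $\Delta=F(x+\xi)-F(x)$. Let $v$ be any vector satisfying (3.2) in place of $v_c$. Then*
$$\theta_c(x+\xi)-\theta_c(x)\le\langle v,\xi\rangle-\langle\Delta,u_c\rangle+\frac{\|\Delta+v_c-v\|^2}{4c\beta},\tag{3.3}$$
$$\theta_c(x+\xi)-\theta_c(x)\ge\langle v_c,\xi\rangle-\langle\Delta,u_c\rangle+\langle\Delta,\xi\rangle-\frac{c\kappa}2\|\xi\|^2.\tag{3.4}$$

**Proof.** For $y\in P$ let $\zeta=\xi-(y-y_c(x))$, so that $x+\xi-y=-u_c+\zeta$. By (3.1),
$$\langle F(x+\xi),x+\xi-y\rangle-c\nu(x+\xi-y)-\theta_c(x)=-\langle\Delta,u_c\rangle+\langle v_c+\Delta,\zeta\rangle-cB,$$
where $\beta\|\zeta\|^2\le B\le\frac\kappa2\|\zeta\|^2$. Taking $y=y_c(x)$ gives (3.4). For (3.3), use $\langle v,\zeta\rangle\le\langle v,\xi\rangle$ and maximize $\langle\Delta+v_c-v,\zeta\rangle-c\beta\|\zeta\|^2$ over $\zeta\in\mathbb R^n$. $\square$

**Lemma 3.2** *Suppose that $x$ is not a solution.*

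(i) *If $z\ne0$ and $g,h$ are formed with $d=z$, then, as $t\downarrow0$,*
$$\theta_{ab}(x+tz)-\theta_{ab}(x)\le-g(t)+\frac{h(t)^2}{4a\beta}+o(t).\tag{3.5}$$

(ii) *If $z=0$, then $P\ne\mathbb R^n$, and $w=v_b-v_a$ satisfies $\langle w,u_a\rangle>0$. Moreover, uniformly in $\lambda\in[0,1]$,*
$$\theta_{ab}(x+\xi)-\theta_{ab}(x)\le-(1-\lambda)\langle w,\xi\rangle+\frac{\|F(x+\xi)-F(x)-\lambda w\|^2}{4a\beta}+o(\|\xi\|).\tag{3.6}$$

**Proof.** We subtract (3.4) with $c=b$ from (3.3) with $c=a$. The last two terms of (3.4) are $o(\|\xi\|)$ by continuity of $F$.

For (i), take $v=v_a$ and note that $\langle v_a,z\rangle\le0\le\langle v_b,z\rangle$ by (3.2).

In (ii) we have $w=-(b-a)\nabla\nu(-u_a)$, so $\langle w,u_a\rangle\ge2\beta(b-a)\|u_a\|^2>0$. This excludes $P=\mathbb R^n$, where $v_a=v_b=0$. Since $y_a(x)=y_b(x)$, the convex combination $v=v_a+\lambda w$ is admissible in (3.3), and (3.6) follows. $\square$

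When $F$ is strongly monotone with modulus $\mu$, we write $x^*$ for the solution and put
$$\sigma_0=\min\{1,\,2\mu/(c\kappa)\}.$$
Part (i) of the next lemma is well known (cf. [10]).

**Lemma 3.3** *Let $F$ be strongly monotone with modulus $\mu$, let $0<\sigma<\sigma_0$, and let $x\in P$. Put $s=\sqrt{\theta_c(x)/(c\beta)}$ and form $g,h$ with $d=u_c$.*

(i) *$\|u_c\|\le s$ and $\theta_c(x)\ge\frac14\mu\sigma_0\|x-x^*\|^2$.*

(ii) *There is $K$, depending only on $c,\beta,\sigma,\sigma_0$, such that for $t\in(0,1]$*
$$\theta_c(x+tu_c)\ge(1-\sigma t)\theta_c(x)\quad\Longrightarrow\quad g(t)+ts^2\le Kh(t)^2.\tag{3.7}$$

**Proof.** Let $A=-\langle v_c,u_c\rangle$, which is nonnegative by (3.2). Applying (3.1) with $e=-u_c$ and $\zeta=u_c$ gives
$$A+c\beta\|u_c\|^2\le\theta_c(x)\le A+\tfrac{c\kappa}2\|u_c\|^2 .\tag{3.8}$$
Hence $\|u_c\|\le s$. Next, $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$. Testing the maximum in $\theta_c(x)$ with $y=x+\frac{\sigma_0}2(x^*-x)$ gives the rest of (i).

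Since $g(t)\ge\mu t\|u_c\|^2$, (3.8) yields $tA+g(t)\ge\sigma_0t\theta_c(x)$. Under the hypothesis of (3.7), estimate (3.3) with $v=v_c$ therefore gives
$$\frac{h(t)^2}{4c\beta}\ge tA+g(t)-\sigma t\theta_c(x)\ge\Big(1-\frac\sigma{\sigma_0}\Big)\big(tA+g(t)\big).$$
The last factor is at least $\max\{g(t),\sigma_0c\beta ts^2\}$, which proves (ii). $\square$

## 4 Descent results for generalized gap and D-gap functions

In this section $(\theta,D)$ stands for either $(\theta_c,P)$ or $(\theta_{ab},\mathbb R^n)$.

**Definition 4.1** Let $x\in D$ be a nonsolution, and consider directions $d\ne0$ with $x+d\in D$. Such a $d$ is a *direction of decrease* if $\theta(x+td)<\theta(x)$ along some sequence $t\downarrow0$. The point $x$ is a *trap* if, for every such $d$, we have $\theta(x+td)>\theta(x)$ for all sufficiently small $t>0$.

At a trap, short steps fail in every direction, however the direction is computed. We first give results that exclude traps.

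**Lemma 4.1** *Let $F$ be monotone and little $\frac13$-Hölder. For all $x,d\in\mathbb R^n$ and $\rho\in(0,1)$,*
$$\liminf_{m\to\infty}\frac{h(\rho^m)^2}{g(\rho^m)+\rho^m}=0 .$$

**Proof.** Otherwise there is $K$ such that $g(t)+t\le Kh(t)^2$ for $t=\rho^m$ and all large $m$. For these $t$ we have $h(t)>0$ and $tg(t)\le K^2h(t)^4$.

Choose $\delta>0$ with $(\rho+2\delta)^2<\rho$. Apply Lemma 2.1 with $\eta=K^2h(t)^3/\delta$, using the modulus of continuity of $F$ on a fixed ball about $x$. The last term of (2.1) is at most $\delta h(t)$. Since $h(t)\to0$, we also have $\omega(\eta)=o(\eta^{1/3})=o(h(t))$. Hence
$$h(\rho^{m+1})\le(\rho+2\delta)\,h(\rho^m)\quad\text{for all large }m.$$
It follows that $h(\rho^m)^2/\rho^m\to0$. This contradicts $\rho^m\le Kh(\rho^m)^2$. $\square$

**Proposition 4.1** *Let $F$ be little $\frac13$-Hölder and strongly monotone with modulus $\mu$. Let $\rho\in(0,1)$, and let $x$ be a nonsolution.*

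(i) *If $x\in P$ and $0<\sigma<\sigma_0$, then $\theta_c(x+\rho^mu_c)<(1-\sigma\rho^m)\theta_c(x)$ for infinitely many $m$.*

(ii) *If $z\neq0$, then $\liminf_{m\to\infty}\rho^{-m}[\theta_{ab}(x+\rho^mz)-\theta_{ab}(x)]\le-\mu\|z\|^2$.*

**Proof.** If (i) failed, then (3.7), in which $s>0$, would contradict Lemma 4.1. For (ii), use (3.5) along a subsequence on which $h(t)^2=o(g(t)+t)$, together with $g(t)\ge\mu t\|z\|^2$. $\square$

When $z=0$, the negative term $-g(t)$ is not available, and a different argument is needed.

**Proposition 4.2** *Let $F$ be monotone and locally $\frac12$-Hölder. Then $\theta_{ab}$ has a direction of decrease at every nonsolution $x$ with $z(x)=0$.*

**Proof.** Let $w$ be as in Lemma 3.2(ii), and let $L$ be a $\frac12$-Hölder constant of $F$ on the unit ball about $x$. For $R\ge1$, consider the disc
$$Q=\{w/\|w\|+\zeta:\ \zeta\perp w,\ \|\zeta\|\le R\}.$$
Its elements have norm at most $2R$. For $0<t<1/(2R)$, put $\Delta_t(d)=F(x+td)-F(x)$. By (K1) and monotonicity, there is $d_t\in Q$ such that
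$$\langle\Delta_t(d_t),d\rangle\ge\langle\Delta_t(d_t),d_t\rangle\ge0\quad\text{for all }d\in Q.$$
Write $\Delta_t(d_t)=\lambda_tw+\zeta_t$ with $\zeta_t\perp w$. The preceding inequality gives $\lambda_t\|w\|\ge R\|\zeta_t\|$. Thus $0\le\lambda_t\to0$, and
$$\|\zeta_t\|\le\|\Delta_t(d_t)\|/R\le L\sqrt{2t/R}.$$

Choose $t_i\downarrow0$ such that $d_{t_i}\to d\in Q$. Then $\|\Delta_{t_i}(d)-\Delta_{t_i}(d_{t_i})\|=o(\sqrt{t_i})$. Estimate (3.6), with $\xi=t_id$ and $\lambda=\lambda_{t_i}$, gives
$$\limsup_{i\to\infty}\frac{\theta_{ab}(x+t_id)-\theta_{ab}(x)}{t_i}\le-\|w\|+\frac{L^2}{2a\beta R}.$$
The right side is negative if $R$ is large enough. $\square$

We now construct traps.

**Proposition 4.3** *Suppose that $\theta=\theta_c$ and $\dim P\ge2$, or that $\theta=\theta_{ab}$ and $P=\mathbb R^n$ with $n\ge2$. Then $\theta$ has a trap for some locally $\frac13$-Hölder map $F$ which is the gradient of a strongly convex semialgebraic function.*

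**Proof.** Let $F^0$ be the gradient of the strongly convex function
$$-x_1+\tfrac12\|x\|^2+3\big(x_2+|x_1|^{3/2}\big)_+^{4/3}+3(x_2)_-^{4/3}.$$
Thus $F_j^0(x)=x_j$ for $j\ge3$, and
$$
\begin{aligned}
F^0_1(x)&=-1+x_1+6[x_1]^{1/2}\big(x_2+|x_1|^{3/2}\big)_+^{1/3},\\
F^0_2(x)&=x_2+4\big(x_2+|x_1|^{3/2}\big)_+^{1/3}-4(x_2)_-^{1/3}.
\end{aligned}
$$
This map is locally $\frac13$-Hölder. On the hyperplane $x_2=0$ we have
$$\|F^0(x)\|^2=1-14x_1+16|x_1|+49x_1^2+\sum_{j\ge3}x_j^2 .\tag{4.1}$$
If $d_2\ne0$, then $F_1^0(td)=-1+O(t^{5/6})$, while $F_2^0(td)^2\sim16|td_2|^{2/3}$. Consequently, for every $d\ne0$,
$$\|F^0(td)\|>1=\|F^0(0)\|\quad\text{for all small }t>0.\tag{4.2}$$

After a translation, we may assume that $0$ is in the relative interior of $P$. Let $V=\operatorname{span}P$, and for $v\in V$ put
$$G_c(v)=\max_{e\in V}\{\langle v,e\rangle-c\nu(e)\}.$$
Let $G=G_c$ in the first case and $G=G_a-G_b$ in the second. The maximizer in $G_c(v)$ has norm at most $\|v\|/(c\beta)$. Therefore $\theta(x)=G(F(x))$ whenever $x$ and $F(x)$ belong to $V$ and are small.

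The function $G$ is continuous and $G(0)=0$. It is also bounded below by a positive multiple of $\|v\|^2$. In the first case this follows from (3.1). In the second case it follows from Proposition 3.1(iii), since the maximizer $e$ in $G_b(v)$ satisfies $\|v\|=b\|\nabla\nu(e)\|\le b\kappa\|e\|$.

For a small $\varepsilon>0$, let $\bar v\ne0$ be a point of largest norm in the compact set $\{v\in V:G(v)\le\varepsilon\}$. Then $G(v)>G(\bar v)>0$ whenever $v\in V$ and $\|v\|>\|\bar v\|$. Choose an orthonormal basis of $\mathbb R^n$ whose first $\dim V$ vectors span $V$ and whose first vector is $-\bar v/\|\bar v\|$. In these coordinates, put $F=\|\bar v\|F^0$. Then $F(V)\subseteq V$ and $F(0)=\bar v$. By (4.2), the origin is a trap. $\square$

**Proposition 4.4** *Let $n\ge2$ and $0<\alpha<\frac12$, and suppose that $P$ is neither a singleton nor $\mathbb R^n$. There are a locally $\alpha$-Hölder map $F$, which is the gradient of a strongly convex semialgebraic function, and a point $\bar x\notin P$ such that*
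$$\lim_{t\downarrow0}\frac{\theta_{ab}(\bar x+td)-\theta_{ab}(\bar x)}t=+\infty\quad\text{for every }d\ne0 .$$

**Proof.** We first find $\bar y\in P$, orthogonal unit vectors $e,\bar n$, and $\Gamma\ge0$ such that $\langle\bar n,y-\bar y\rangle\le0$ on $P$ and
$$y(s):=\bar y+se-\Gamma s^2\bar n\in P\quad\text{for all small }|s|.$$
If $P$ has empty interior, take $\bar y$ in its relative interior, $e$ parallel to its affine hull, $\bar n$ orthogonal to that hull, and $\Gamma=0$. Otherwise, take an interior point $y_0$ and a nearest boundary point $\bar y$, at distance $R$. The closed ball of radius $R$ about $y_0$ lies in $P$. Hence $\bar n=(\bar y-y_0)/R$, $\Gamma=1/R$ and any unit vector $e\perp\bar n$ have the required properties.

The map $\nabla\nu$ is bijective, so we can define $\bar x$ by $\nabla\nu(\bar x-\bar y)=\bar n$. Then $\bar y\neq\bar x$ minimizes $\nu(\bar x-\cdot)$ on $P$. In particular $\bar x\notin P$.

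By increasing $\alpha$, we may assume that it is rational. Choose a rational $\gamma$ with $1<\gamma<1/(2\alpha)$, and let $\ell(\xi)=\langle e,\xi\rangle+\|\xi\|^\gamma$. Define
$$F(\bar x+\xi)=\xi+\ell(\xi)_+^\alpha\,\nabla\ell(\xi)-\langle e,\xi\rangle_-^\alpha\,e .$$
This is the gradient of the strongly convex semialgebraic function
$$\tfrac12\|\xi\|^2+\tfrac1{1+\alpha}\big(\ell(\xi)_+^{1+\alpha}+\langle e,\xi\rangle_-^{1+\alpha}\big).$$
On bounded sets, $\ell_+^\alpha$ is $\alpha$-Hölder, $\ell(\xi)_+^\alpha\le C\|\xi\|^\alpha$, and $\nabla\ell$ is bounded. Also, for $\xi\ne0$,
$$\|\nabla\ell(\xi)-\nabla\ell(\xi')\|\le C\min\{1,\|\xi-\xi'\|/\|\xi\|\}\le C\big(\|\xi-\xi'\|/\|\xi\|\big)^\alpha .$$
Thus $F$ is locally $\alpha$-Hölder. Since $F(\bar x)=0$, we have $y_a(\bar x)=y_b(\bar x)=\bar y$ and $\theta_{ab}(\bar x)=(b-a)\nu(\bar x-\bar y)$.

Fix a unit vector $d$ and let $x=\bar x+td$. As $t\downarrow0$,
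$$F(x)=s_t\,(e+o(1)),\qquad s_t=\begin{cases}[t\langle e,d\rangle]^\alpha,&\langle e,d\rangle\ne0,\\ t^{\gamma\alpha},&\langle e,d\rangle=0.\end{cases}$$
In both cases $s_t\to0$ and $\sqrt t=o(|s_t|)$. Put $\zeta_t=td-(y_b(x)-\bar y)$, so that $\langle\bar n,\zeta_t\rangle\ge-t$. Proposition 3.1(iii) and (3.1) give
$$\theta_{ab}(x)-\theta_{ab}(\bar x)\ge(b-a)\big(\beta\|\zeta_t\|^2-t\big).$$

It remains to show that $\|\zeta_t\|^2/t\to\infty$. Suppose instead that $\|\zeta_t\|=O(\sqrt t)$ along a sequence $t\downarrow0$. Fix $\varepsilon>0$ with $b\Gamma\varepsilon<1$, and let $y=y(-\varepsilon s_t)$. Along this sequence,
$$y-y_b(x)=-\varepsilon s_te+o(|s_t|),\qquad\nabla\nu(x-y_b(x))=\bar n+o(|s_t|),$$
and $\langle\bar n,y-y_b(x)\rangle\ge-\Gamma\varepsilon^2s_t^2$. Hence (3.2) yields
$$0\le\langle v_b(x),y-y_b(x)\rangle\le\big(-\varepsilon+b\Gamma\varepsilon^2+o(1)\big)s_t^2,$$
which is a contradiction. $\square$

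These propositions combine into the main result of this section.

**Theorem 4.1** *Let $n\ge2$ and $0<\alpha\le1$. Let $\nu,a,b,c$ be as in Section 3, and consider any row of the following table.*

| Merit function $\theta$ | Feasible set | Condition |
|---|---|---|
| $\theta_c$ on $P$ | $\dim P\ge2$ | $\alpha>1/3$ |
| $\theta_{ab}$ on $\mathbb R^n$ | $P=\mathbb R^n$ | $\alpha>1/3$ |
| $\theta_{ab}$ on $\mathbb R^n$ | $P\ne\mathbb R^n$, not a singleton | $\alpha\ge1/2$ |

*If the condition holds, then for every strongly monotone and locally $\alpha$-Hölder map $F$, the function $\theta$ has a direction of decrease at every nonsolution. If the condition fails, then $\theta$ has a trap for some such $F$, which can be taken to be the gradient of a strongly convex semialgebraic function.*

**Proof.** A locally $\alpha$-Hölder map with $\alpha>1/3$ is little $\frac13$-Hölder. The positive assertion in the first row follows from Proposition 4.1(i). In the second row it follows from Proposition 4.1(ii), because $z\ne0$ at nonsolutions by Lemma 3.2(ii). In the third row, use Proposition 4.1(ii) if $z\ne0$ and Proposition 4.2 if $z=0$. The negative assertions follow from Propositions 4.3 and 4.4. $\square$

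The next example shows that "infinitely many $m$" in Proposition 4.1(i) cannot be replaced by a statement about all small steps.

**Example 4.1** Let $P=\mathbb R^2$, let $\nu$ be standard, and let $\frac13<\alpha<\frac12$. Both merit functions are then positive multiples of $\|F\|^2$. Put $r_1=\frac12$, $r_{j+1}=(r_j/2)^{1/\alpha}$, $e_1=(1,0)$, and
$$F(x)=x-e_1+\sum_{j\ge1}r_j^\alpha\,T(x/r_j).$$
The map $F$ is strongly monotone. It is locally $\alpha$-Hölder because $\sum_jr_j^\alpha\min\{1,s/r_j\}\le Cs^\alpha$.

At the origin, $u_c$ and $z$ are positive multiples of $e_1$. At $x=r_ke_1$, the terms with $j\le k$ are positive multiples of $Je_1$, and the terms with $j>k$ sum to $O(r_k)$. Hence
$$\|F(r_ke_1)\|^2\ge\|F(0)\|^2+r_k^{2\alpha}-O(r_k).$$
Thus the upper Dini derivative along the search direction is $+\infty$, although the lower one is negative.

## 5 Derivative-free descent methods

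The first method is the descent scheme of [9, 21] with a relative Armijo test. The second uses the two directions of [11], but tries both of them instead of switching at a fixed threshold.

**Algorithm A**

Step 0: Choose $x_0\in P$, $\rho\in(0,1)$ and $\sigma\in(0,\sigma_0)$. Put $k=0$.

Step 1: Stop if $\theta_c(x_k)=0$.

Step 2: Find the least integer $m_k\ge0$ such that $t=\rho^{m_k}$ satisfies
$$\theta_c(x_k+tu_c(x_k))\le(1-\sigma t)\,\theta_c(x_k).$$

Step 3: Put $x_{k+1}=x_k+tu_c(x_k)$, increase $k$ by one, and go to Step 1.

**Algorithm B**

Step 0: Choose $x_0\in\mathbb R^n$ and $\rho,\sigma\in(0,1)$. Put $k=0$.

Step 1: Stop if $\theta_{ab}(x_k)=0$.

Step 2: Find the least integer $m_k\ge0$ such that, for $t=\rho^{m_k}$ and some $d\in\{z(x_k),u_a(x_k)\}$,
$$\theta_{ab}(x_k+td)\le(1-\sigma t^2)\,\theta_{ab}(x_k).$$

Step 3: Put $x_{k+1}=x_k+td$, increase $k$ by one, and go to Step 1.

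**Theorem 5.1** *In each of the following cases, every line search terminates, and the method either stops at a solution or generates a bounded sequence all of whose cluster points are solutions.*

(i) *Algorithm A, when $F$ is strongly monotone and little $\frac13$-Hölder.*

(ii) *Algorithm B, when $P=\mathbb R^n$ and $F$ is as in (i).*

(iii) *Algorithm B, when $F$ is coercive and little $\frac12$-Hölder, and*
$$\liminf_{t\downarrow0}\ t^{-1}\langle F(x+tz(x))-F(x),z(x)\rangle>0\quad\text{whenever }z(x)\ne0.\tag{5.1}$$

**Proof.** We claim that at each nonsolution $\bar x$ (in $P$, for Algorithm A), the test in Step 2 holds strictly for some $t=\rho^m$. In cases (i) and (ii), this follows from Proposition 4.1. In case (iii), we have $h(t)^2=o(t)$. If $z\ne0$, the claim follows from (3.5) and (5.1). If $z=0$, it follows from (3.6) with $\lambda=0$ and $\xi=tu_a$. Thus the line searches terminate.

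The values of the merit function $\theta$ decrease, so the iterates are bounded by Lemma 3.3(i) or Proposition 3.1(iv). Suppose that a cluster point $\bar x$ is not a solution. By continuity, the test holds with the same $m$ at all iterates near $\bar x$. Hence $\theta(x_{k+1})\le(1-\sigma\rho^{2m})\theta(x_k)$ infinitely often. This forces $\theta(x_k)\to0$, contrary to $\theta(\bar x)>0$. $\square$

**Remark 5.1** Case (iii) covers all strongly monotone maps that are locally $\alpha$-Hölder with $\alpha>1/2$. It also covers the hypotheses of [11, Theorem 5.1]. There $F$ is coercive and locally Lipschitz, and at nonsolutions its Clarke Jacobians $V$ satisfy $\langle Vd,d\rangle\ge\mu_{ab}\|d\|^2$ on a certain cone, with $\mu_{ab}>0$. That cone contains $z(x)$ by [11, Lemma 4.4]. Condition (5.1) then follows from the mean value theorem and the upper semicontinuity of the Clarke Jacobian [6].

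In Theorem 5.1, "little" cannot be replaced by "locally".

**Example 5.1** Let $\nu$ be standard.

(a) Let $P=\mathbb R^2$, $F=F^0$ and $x_0=0$. All search directions are positive multiples of $e_1$. By (4.1), $\|F(te_1)\|^2=1+2t+49t^2$ for every $t>0$. Thus neither algorithm completes its first line search.

(b) Consider the following instance of Example 1.1, with $P=\mathbb R^2_+$, $a=1$ and $b=2$:
$$F(x)=\big(x_1-1+3[x_1-x_2]^\alpha,\ \ x_2+4-3[x_1-x_2]^\alpha\big).$$
At the feasible point $(1,1)$ we have $z=0$, $u_a=(0,-1)$ and $\theta_{ab}=\frac12$. If $\alpha\le\frac12$, Proposition 3.1(iii) gives
$$\theta_{ab}(1,1-t)\ge\tfrac12\big(\min\{1,\tfrac94t^{2\alpha}\}+(1-t)^2\big)\ge\tfrac12\qquad(0<t\le1).$$
So Algorithm B breaks down. For $\frac13<\alpha\le\frac12$, Algorithm A solves the same problem.

(c) The same map shows why Algorithm B tries both directions. Let $\alpha<1$ be arbitrary, and let $x=(1+\eta,1+\eta)$ with $0<\eta<1$. Then $z=(-\eta/2,0)$ and $u_a=(-\eta,-1-\eta)$. For any fixed threshold, the switching rule of [11] selects $u_a$ when $\eta$ is small. Near $x$, we have $\theta_{ab}=F_1^2/4+x_2^2/2$, and $F_1(x+tu_a)=\eta(1-t)+3t^\alpha$. The directional derivative of $\theta_{ab}$ along $u_a$ is therefore $+\infty$.

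Separable nonlinearities on the orthant behave better.

**Example 5.2** Consider the model in [11, Example 1.1], in the form $P=\mathbb R^n_+$ and $F_i(x)=(Mx+q)_i+(x_i)_+^\alpha$, with $M$ positive definite. For standard $\nu$, Algorithm B converges for every $\alpha\in(0,1]$.

Indeed, suppose that $z\ne0$. Along $z$, the increment of $(x_i)_+^\alpha$ is zero or has the sign of $z_i$, and it vanishes if $z_i=0$. Hence $h(t)=O(g(t))$, and so $h(t)^2=o(g(t))$ in (3.5). Suppose next that $z=0$. If $x_i=0$, then $(F_i(x))_-/a=(F_i(x))_-/b$, so $(u_a)_i=0$. Hence $h(t)=O(t)$ along $u_a$. In both cases the proof of Theorem 5.1 applies.

We now turn to the rate of Algorithm A. For $\frac13<\alpha<1$, put
$$p=p(\alpha)=\frac{2(1-\alpha)}{\min\{\alpha,\,3\alpha-1\}}.$$

**Theorem 5.2** *Let $\frac13<\alpha<1$, and let $F\in\mathcal H(\alpha,L)$ be strongly monotone with modulus $\mu$. Suppose that $\theta_c(x_0)\le\Theta$ and $0<\epsilon<\frac12$. Then Algorithm A reaches $\sqrt{\theta_c(x_k)}\le\epsilon$, and hence $\|x_k-x^*\|\le2\epsilon/\sqrt{\mu\sigma_0}$, within*
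$$C\epsilon^{-p}\ \text{ iterations if }\alpha\ne\tfrac12,\qquad C\epsilon^{-2}\log^6(1/\epsilon)\ \text{ iterations if }\alpha=\tfrac12 .$$
*The constant $C$ depends only on $\alpha,L,\mu,c,\beta,\kappa,\rho,\sigma$ and $\Theta$.*

**Proof.** Below, $C$ denotes varying constants of the stated kind. Fix a nonsolution iterate $x=x_k$ and use the notation of Lemma 3.3. Then
$$\|u_c\|\le s\le R:=\sqrt{\Theta/(c\beta)}.$$
We claim that
$$\rho^{m_k}\ge\frac{s^p}C\quad(\alpha\ne\tfrac12),\qquad\rho^{m_k}\ge\frac{s^2}{C\log^6(2R/s)}\quad(\alpha=\tfrac12).\tag{5.2}$$

Let $t_1$ be the largest power of $\rho$ not exceeding $(s/R)^{(1-\alpha)/\alpha}$. Since $p\ge(1-\alpha)/\alpha$, the claim holds if $\rho^{m_k}\ge t_1$. We may therefore assume that the last rejected step $\tau=\rho^{m_k-1}$ satisfies $\tau\le t_1$.

By (3.7), each rejected step $t$ satisfies $g(t)+ts^2\le Kh(t)^2$. Apply Lemma 2.1 with $\eta=(th(t)^2)^{1/(1+\alpha)}$. Since $0<\eta\le C$, we have $\omega(\eta)\le C\eta^\alpha$, and therefore
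$$h(\rho t)\le\rho h(t)+C\big(th(t)^2\big)^{\alpha/(1+\alpha)}.$$
Put $\chi=\frac{1-\alpha}{1+\alpha}$, $\lambda=\frac{2\alpha-1}{1+\alpha}$ and $Q(t)=h(t)/t$. The last inequality becomes
$$Q(\rho t)\le Q(t)+Ct^\lambda Q(t)^{1-\chi}.$$
By concavity of the power $\chi$,
$$Q(\rho t)^\chi\le Q(t)^\chi+Ct^\lambda .\tag{5.3}$$

The choice of $t_1$ gives $h(t_1)\le C(t_1s)^\alpha\le Ct_1^{\alpha/(1-\alpha)}$, that is, $Q(t_1)^\chi\le Ct_1^\lambda$. Summing (5.3), and using the rejection of $\tau$, we obtain
$$Q(\tau)^\chi\le C\sum_{\tau\le\rho^j\le t_1}\rho^{j\lambda},\qquad s^2\le K\tau Q(\tau)^2 .$$
There are three cases.

(1°) If $\alpha>\frac12$, the sum is at most $Ct_1^\lambda$. Hence $Q(\tau)\le Cs^{(2\alpha-1)/\alpha}$, and $\tau\ge s^{2(1-\alpha)/\alpha}/C$.

(2°) If $\alpha<\frac12$, the sum is at most $C\tau^\lambda$. Hence $s^2\le C\tau^{(3\alpha-1)/(1-\alpha)}$.

(3°) If $\alpha=\frac12$, then $\chi=\frac13$ and the sum is at most $m_k$. Hence $s^2\le C\tau m_k^6\le C\sqrt\tau$. The outer inequality gives $m_k\le C\log(2R/s)$, which we insert into the first one.

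This proves (5.2).

Let $\alpha\ne\frac12$. While $2^i\epsilon<\sqrt{\theta_c(x_k)}\le2^{i+1}\epsilon$, each iteration multiplies $\theta_c$ by at most $1-(2^i\epsilon)^p/C$. There are therefore at most $C(2^i\epsilon)^{-p}$ such iterations. Summing over $i\ge0$ gives the bound. For $\alpha=\frac12$, the same count has the additional factor $\log^6(1/\epsilon)$. $\square$

Both branches of the exponent $p$ are attained. For $\alpha\ge\frac12$ we use a planar rotation. For $\alpha<\frac12$ we use a gradient map on which the method settles one coordinate per iteration, in the spirit of the constructions in [14]. As in the interpolation approach of [13], we prescribe the map only at points that the method can visit.

**Theorem 5.3** *Let $\frac13<\alpha<1$ and $\rho,\sigma\in(0,1)$. Let $\nu$ be standard and $c=1$. There are constants $L,C>0$, depending only on $\alpha$ and $\rho$, with the following property. For every sufficiently small $\epsilon>0$, there exist a dimension $n$, a map $F\in\mathcal H(\alpha,L)$ that is strongly monotone with modulus $\frac12$, and a point $x_0$ with $\theta_1(x_0)\le1$, such that Algorithm A on $P=\mathbb R^n$ needs at least $\epsilon^{-p}/C$ iterations to reach $\sqrt{\theta_1}\le\epsilon$.*

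**Proof.** Here $\theta_1=\frac12\|F\|^2$, $u_1=-F$ and $\sigma_0=1$.

*Case 1: $\alpha\ge\frac12$.* Let $n=2$, $\delta=8\epsilon$, $r=\delta^{1/\alpha}$ and $\Lambda=\delta/r$. Put
$$F(x)=x+\delta\,T(x/r).$$
By Remark 2.1, $F$ belongs to the required class.

If $r\le\|x\|\le2r$, the tangential component of $F(x)$ has length at least $\delta$. If $\|x\|\ge2r$, the radial component has length at least $\delta$. Start at a point with $\|F(x_0)\|=\delta/2$. Since $\|F(x_k)\|$ decreases, all iterates remain in the ball $\|x\|<r$, where $F=I+\Lambda J$. An accepted step $t$ thus multiplies $\theta_1$ by
$$(1-t)^2+\Lambda^2t^2\ge\frac{\Lambda^2}{1+\Lambda^2}\ge e^{-1/\Lambda^2}.$$
Since $\theta_1(x_0)=8\epsilon^2$, at least $\Lambda^2=(8\epsilon)^{-p}$ iterations are needed.

*Case 2: $\alpha<\frac12$.* Let $t$ be the smallest power of $\rho$ with $t^{1/p}>6\epsilon$. For small $\epsilon$ we have $t\le\frac12$. Put
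$$N=\lfloor1/t\rfloor,\qquad r=t^{1/p},\qquad\delta=r\sqrt t,\qquad\pi_j=(1-t)^{-j}.$$
Then $1\le\pi_j\le4$ for $0\le j\le N$, and
$$\delta^{(1-\alpha)/\alpha}=t,\qquad r^{2-2\alpha}=t^{3\alpha-1}.\tag{5.4}$$

We work in $\mathbb R^{N+1}$, with coordinates indexed by $0,\dots,N$. Let $H_0(x)=0$ and $H_j(x)=\min\{\delta,(x_j)_+/t\}$ for $j\ge1$. With $c_\rho=\rho(1-\rho)^2/4$ and $B=10c_\rho^{-\alpha/2}$, define
$$\Phi(x)=x+H(x)-B\|x_-\|^{\alpha-1}x_-,$$
where the last term is zero if $x_-=0$.

For integers $0\le k\le N$ and for $\tau\in[0,1]$, put $\lambda=(1-\tau)(1-t)^k$ and define $x^{k,\tau}$ by
$$x_0^{k,\tau}=r\lambda,\qquad x_j^{k,\tau}=0\ \ (1\le j\le k),\qquad x_j^{k,\tau}=\delta(\lambda\pi_j-1)\ \ (j>k).$$
Let $E$ be the set of these points, and write $x^k=x^{k,0}$. Every point of $E$ has norm at most $\sqrt{10}\,r$.

*(a) There is a map $F$ of the required class that agrees with $\Phi$ on $E$.* On $E$ we have
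$$H_j=\delta\min\{1,(\lambda\pi_j-1)_+/t\}\quad\text{for all }j\ge1.$$
Take $x,x'\in E$ with parameters $\lambda\le\lambda'$, and put $S=(\lambda'-\lambda)/t$. Each coordinate of $H(x)-H(x')$ has absolute value at most $\delta\min\{1,4S\}$.

The $j$th coordinate can be nonzero only if $(1-t)^j$ lies in the interval $(\lambda/(1+t),\lambda')$, whose length is at most $(S+1)t$. The numbers $(1-t)^j$, $j\le N$, are at least $t/4$ apart. So at most $4S+5$ coordinates are nonzero, and
$$\|H(x)-H(x')\|^2\le144\,\delta^2\min\{S,S^2\}.$$
Let $\gamma=1+1/\alpha$, which lies in $(2,4)$. By (5.4), and by comparing the zeroth coordinates of $x$ and $x'$,
$$\|H(x)-H(x')\|^\gamma\le12^\gamma\delta^\gamma S^2=12^\gamma r^2(\lambda'-\lambda)^2\le12^\gamma\|x-x'\|^2 .$$

The map $G(x)=x/2+H(x)$ is the gradient of a function $\psi$ satisfying
$$\psi(x)-\psi(x')-\langle G(x'),x-x'\rangle\ge\tfrac14\|x-x'\|^2.$$
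The diameter of $E$ is bounded by an absolute constant, and $\gamma>2$. Hence the hypothesis of (K2) holds on $E$, with $A$ depending only on $\alpha$. Let $\tilde\psi$ be the resulting function, and put
$$F(x)=\tfrac12x+\nabla\tilde\psi(x)-B\|x_-\|^{\alpha-1}x_- .$$
The last term, with its sign, is the gradient of the convex function $B\|x_-\|^{1+\alpha}/(1+\alpha)$. It is $\alpha$-Hölder with a constant independent of the dimension. This proves (a).

*(b) At $x^k$, $k<N$, the step $t$ passes the test.* For $j>k$ we have $x_j^k\ge\delta t$. Hence the only nonzero coordinates of $F(x^k)$ are
$$F_0(x^k)=r(1-t)^k,\qquad F_{k+i}(x^k)=\delta\pi_i\quad(1\le i\le N-k).$$
It follows that $x^k-\tau F(x^k)=x^{k,\tau}$ and $x^{k,t}=x^{k+1}$. It also follows that
$$r/4\le\|F(x^k)\|\le\sqrt{17}\,r,\qquad\|F(x^{k+1})\|\le(1-t)\|F(x^k)\|.\tag{5.5}$$
The last inequality proves (b).

*(c) At $x^k$, $k\le N/2$, every step $\tau\in[t/\rho,1]$ fails the test.* Let $\xi=x^{k,\tau}$, so that $\xi_{k+i}=\delta((1-\tau)\pi_i-1)$.

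Suppose that $4\tau/t\le i\le N-k$. Then $\tau\le\frac14$, and
$$(1-\tau)\pi_i\ge(1-\tau)(1+4\tau)\ge1+t.$$
Hence $F_{k+i}(\xi)=(1-\tau)F_{k+i}(x^k)$. The same identity holds for the zeroth coordinate. These coordinates of $\xi$ are nonnegative, and their contribution to $\|F(\xi)\|^2$ is at least
$$(1-\tau)^2\big(\|F(x^k)\|^2-64\tau r^2\big)\ge\|F(x^k)\|^2-98\tau r^2 .$$

Suppose next that $1\le i\le\min\{\rho\tau/t,\,N-k\}$. Then
$$-\xi_{k+i}=\delta\pi_i\big((1-t)^i-(1-\tau)\big)\ge\delta(1-\rho)\tau .$$
There are at least $\rho\tau/(4t)$ such indices, so $\|\xi_-\|^2\ge c_\rho r^2\tau^3$. By (5.4) and $\tau\ge t$, the negative coordinates of $\xi$ contribute at least
$$B^2\|\xi_-\|^{2\alpha}\ge100\,r^{2\alpha}\tau^{3\alpha}\ge100\,\tau r^2$$
to $\|F(\xi)\|^2$. Thus $\|F(\xi)\|>\|F(x^k)\|$, which proves (c).

Start Algorithm A at $x^0$. By (5.5), $\theta_1(x^0)\le1$ for small $\epsilon$. By (b) and (c), the $k$th iterate is $x^k$ for all $k\le N/2$. At these points $\sqrt{\theta_1}\ge r/(4\sqrt2)>\epsilon$. The number of iterations needed therefore exceeds
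$$N/2\ge1/(4t)\ge\tfrac\rho4(6\epsilon)^{-p}.\qquad\square$$

**Remark 5.2** (a) Theorems 5.2 and 5.3 match up to constant factors when $\alpha\ne\frac12$. We do not know whether a logarithmic factor is necessary when $\alpha=\frac12$.

(b) Theorem 5.3 is a lower bound for Algorithm A, not for arbitrary methods. When $\alpha<\frac12$, its examples have dimension growing with $1/\epsilon$, so better bounds in a fixed dimension are not excluded.

(c) Lemma 2.1 uses monotonicity at points beside the search segment, and these points may lie outside $P$. This is why we assume monotonicity on $\mathbb R^n$, even though Algorithm A evaluates $F$ only on $P$.
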